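# Transferring superadditivity between the trade-off capacities of quantum channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum channel can be additive for some communication resources and superadditive for others. We ask whether superadditivity can be moved from one resource to another by a fixed processing of the channel's output. We show that it can be moved from classical to quantum communication. For every finite-dimensional channel we define a *coherent extension*, whose coherent information equals the Holevo information of the channel's unital extension to within log 3 bits per use, at every blocklength. Applied to recent channels with large Holevo additivity gaps, the construction gives channels with arbitrarily small Holevo information and arbitrarily large quantum capacity. We also show that every supporting plane of the classical-quantum-entanglement capacity region of a channel can be recovered from the quantum-entanglement region of a channel built from several copies of it. This holds to any prescribed accuracy, after a known rescaling and offset.

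## I. Introduction

The capacity of a classical channel is found by optimizing over one use of the channel [1]. For a quantum channel the corresponding optimizations give the Holevo information $\chi$ and the coherent information $Q^{(1)}$. The classical capacity $C$ and the quantum capacity $Q$ are their regularizations [2]–[4], and in both cases inputs entangled across several uses can raise the rate [5], [6].

These two capacities belong to one larger object, the dynamic capacity region. It describes all trade-offs between classical communication (C), quantum communication (Q) and entanglement (E) [7], [8]. Zhu, Zhuang, Hsieh and Shor [9], extending Ref. [10], showed that additivity of one part of this region often fails to imply additivity of another. For instance, a channel may have additive classical and quantum capacities and a superadditive CQ trade-off.

Their results compare different capacities of the same channel. They leave open whether the underlying phenomena are different. Is the superadditivity of a CQ trade-off simply the superadditivity of the quantum capacity of some other channel? Is the superadditivity of Holevo information? Matching one number would be trivial. We want a transformation that does not depend on the channel and that respects tensor products. Shor [11] found transformations relating the Holevo information, the minimum output entropy and the entanglement of formation, but coherent information is not among the quantities he treats.

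We answer both questions positively, up to explicit errors. The starting point is the unital extension used throughout Ref. [9], in which an extra input register selects a unitary that acts on the output. We keep that register coherent, hand it to the receiver, and discard the original output. This has three consequences.

1. The classical capacity of a unitally extended channel becomes a quantum capacity, and its CE trade-off becomes a QE trade-off. The error is at most $\log 3$ bits per use, for every dimension and blocklength.
2. There are channels with $\chi$ arbitrarily small and $Q$ arbitrarily large. Product inputs carry almost no classical bits through them, while entangled inputs carry many qubits.
3. For an arbitrary channel, each supporting line of the CQ region reduces to a quantum capacity, and each supporting plane of the CQE region reduces to a QE trade-off. These reductions use several copies of the channel and a known offset.

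Since $Q^{(1)}\le\chi$ and $Q\le C$, the second result joins two known separations in one channel. Large gaps between $Q$ and $Q^{(1)}$ follow from Refs. [12], [13], but those constructions use an erasure channel of large Holevo information. Wang [14] recently made $\chi$ arbitrarily small and $C$ arbitrarily large, and we use his channels as an ingredient. We know of no earlier example with $Q>\chi$.

The closest earlier construction is the random phase coupling channel of Smith and Smolin [12], which descends from the retrocorrectable channels of Ref. [15]. It also applies a controlled unitary in publicly announced random bases and discards the target, and we borrow its second-moment method. In our setting the target is the output of an arbitrary channel, whose von Neumann entropies must be tracked over all tensor powers. For this we average inside the logarithm, as in the convex split lemma [16]. The idea of making classical messages coherent is Harrow's [17]. Our reductions do not give algorithms for capacities, and the quantum capacity was recently shown to be uncomputable [18].

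Section II fixes notation and defines the extensions. Section III states the results. Section IV proves the entropy bounds on which they rest, and Section V gives the constructions.

## II. Preliminaries

All systems are finite-dimensional and logarithms are to base two. We write $|B|$ for the dimension of $B$ and $\tau_B$ for its maximally mixed state.

Let $\Delta=\{(a,b):a,b\ge0,\ a+b\le1\}$. For a channel $\mathcal N_{A\to B}$ with Stinespring environment $E$, an input state $\rho_A$, and $(a,b)\in\Delta$, put

$$f_{a,b}(\mathcal N,\rho)=aS(A)+bS(B)-S(E),\qquad F_{a,b}(\mathcal N)=\max_\rho f_{a,b}(\mathcal N,\rho).$$

The *dynamic capacity formula* of Ref. [8], suitably normalized, is

$$D_{a,b}(\mathcal N)=\max_{\{p_x,\rho_x\}}\Big[(1-b)\,S\Big(\sum_xp_x\mathcal N(\rho_x)\Big)+\sum_xp_xf_{a,b}(\mathcal N,\rho_x)\Big].\tag{1}$$

It is superadditive under tensor products. We write $D^\infty_{a,b}(\mathcal N)=\lim_n\frac1nD_{a,b}(\mathcal N^{\otimes n})$.

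**Theorem 1 (CQE trade-off [7], [8]).** *The dynamic capacity region of $\mathcal N$ consists of the rate triples $(C,Q,E)$ such that*

$$(1-b)C+(1+a)Q+(1-a)E\le D^\infty_{a,b}(\mathcal N)\quad\text{for all }(a,b)\in\Delta.$$

*The one-shot region is obtained by replacing $D^\infty$ with $D$.*

This is the dual form of the usual three inequalities, which bound $C+2Q$, $Q+E$ and $C+Q+E$. Here they have been added with weights $a$, $b$ and $1-a-b$. The boundary of $\Delta$ gives the familiar special cases:

- $D_{0,0}=\chi$ and $D_{0,1}=Q^{(1)}$;
- the edge $b=0$ describes the CE trade-off;
- the edge $a=0$ describes the CQ trade-off;
- the edge $a+b=1$ describes the QE trade-off.

**Definition 2.** The *unital extension* $\Phi$ of $\Psi_{A\to B}$ has an additional input register. This register is measured, and the outcome selects which of the $|B|^2$ Heisenberg–Weyl unitaries is applied to the output of $\Psi$ [9], [11].

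**Definition 3.** Let $\Psi_{A\to B}$ be a channel, let $B=K\otimes J$, and let $r,t$ be positive integers. The *partial coherent extension* of $\Psi$ has input $Z\otimes W\otimes A$, where $|Z|=r$ and $|W|=t$. It acts as follows.

1. Draw independent unitaries $V$ on $ZW$ and $U_1,\dots,U_r$ on $B$, each from a finitely supported unitary 2-design.
2. Apply $V$ to $ZW$ and $\Psi$ to $A$. Then apply $\sum_z|z\rangle\langle z|\otimes U_z$ to $ZB$.
3. Output $Z$, $K$ and a classical register $\Omega$ naming the unitaries. Discard $J$ and $W$.

When $K$ is trivial, so that all of $B$ is discarded, we call this channel the *coherent extension* $\widehat\Psi$ with parameters $(r,t)$.

Finitely supported 2-designs, with weights, exist in every dimension by Carathéodory's theorem. On qubits one can take the Clifford group.

## III. Summary of Results

We write $X\leadsto Y$ when the $X$ capacity of a channel is recovered from the $Y$ capacity of a transformed channel. Table I lists the reductions.

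| Reduction | Unitally extended channel, one copy | Arbitrary channel, $m$ copies | Offset |
|---|---|---|---|
| C $\leadsto$ Q | error $\le\log3$ | error $O(d^2\log m)$ | none |
| CE $\leadsto$ QE | error $\le\log 3$ | error $O(d^2\log m)$ | explicit |
| CQ $\leadsto$ Q | – | error $\le\varepsilon m$ | explicit |
| CQE $\leadsto$ QE | – | error $\le\varepsilon m$ | explicit |

*Table I. Errors are per use of the transformed channel, and $d$ is the original output dimension. In the last two rows the transformation depends on $\varepsilon$ and on the chosen weight $(a,b)$.*

### A. One copy

**Theorem 4.** *Let $\Psi_1,\dots,\Psi_n$ be channels with output dimension $d$. Let $\Phi_i$ be their unital extensions and $\widehat\Psi_i$ their coherent extensions with parameters $(r,t)$. For every $(a,b)\in\Delta$,*

$$n\log\frac{r}{td^2}\ \le\ D_{a,b}\Big(\bigotimes_i\widehat\Psi_i\Big)-D_{a,0}\Big(\bigotimes_i\Phi_i\Big)-an\log r\ \le\ n\log\Big(\frac r{d^2}+1+\frac1t\Big).\tag{2}$$

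Taking $(r,t)=(d^2,1)$ and $a=0$ gives, for every $n$,

$$\chi(\Phi^{\otimes n})\le Q^{(1)}(\widehat\Psi^{\otimes n})\le\chi(\widehat\Psi^{\otimes n})\le\chi(\Phi^{\otimes n})+n\log3.$$

The private information lies between $Q^{(1)}$ and $\chi$, so it obeys the same bounds.

A larger $r$ makes the error as small as desired, at the price of a known offset. Let $\Gamma_{a,b}=D^\infty_{a,b}-D_{a,b}$ be the superadditivity gap. For $t=1$, Eq. (2) gives

$$\big|\Gamma_{a,b}(\widehat\Psi)-\Gamma_{a,0}(\Phi)\big|\le\log(1+2d^2/r).$$

Thus the C and CE gaps of $\Phi$ reappear, with almost the same size, as the Q and QE gaps of $\widehat\Psi$.

A different choice of parameters yields the following separation.

**Theorem 5.** *For all $\varepsilon>0$ and $Q_0>0$ there is a finite-dimensional channel $\mathcal N$ with*

$$\chi(\mathcal N)\le\varepsilon\qquad\text{and}\qquad Q(\mathcal N)\ge\tfrac12Q^{(1)}(\mathcal N^{\otimes2})\ge Q_0.$$

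### B. Several copies

An *$m$-copy wrapper* is a map $\mathcal N\mapsto\mathcal N^\sharp=\mathcal G\circ(\mathrm{id}\otimes\mathcal N^{\otimes m})$. Here $\mathcal G$ is a fixed channel acting on the $m$ outputs and on an additional input register.

**Theorem 6.** *Fix $d\ge2$. The following bounds hold for all $n$ and all channels $\mathcal N_1,\dots,\mathcal N_n$ with output dimension $d$. The wrappers and constants depend on neither $n$ nor the channels.*

*(i) For every $m$ there are an $m$-copy wrapper and a constant $\kappa$ such that, for all $(a,b)\in\Delta$,*

$$\Big|D_{a,b}\Big(\bigotimes_i\mathcal N_i^\sharp\Big)-D_{a,0}\Big(\bigotimes_i\mathcal N_i^{\otimes m}\Big)-an\kappa\Big|\le n\big(2d^2\log(m+1)+4\big).$$

*(ii) For every $(a,b)\in\Delta$ and $\varepsilon>0$ there are an integer $m$, an $m$-copy wrapper and a constant $\kappa$ such that*

$$mD_{a,b}\Big(\bigotimes_i\mathcal N_i\Big)-\varepsilon mn\ \le\ D_{a,1-a}\Big(\bigotimes_i\mathcal N_i^\sharp\Big)-n\kappa\ \le\ D_{a,b}\Big(\bigotimes_i\mathcal N_i^{\otimes m}\Big)+\varepsilon mn.$$

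Regularizing part (i) gives $|Q(\mathcal N^\sharp)-mC(\mathcal N)|\le2d^2\log(m+1)+4$. Regularizing part (ii) gives

$$\Big|\tfrac1m\big(D^\infty_{a,1-a}(\mathcal N^\sharp)-\kappa\big)-D^\infty_{a,b}(\mathcal N)\Big|\le\varepsilon .$$

This is CQE $\leadsto$ QE. For $a=0$ we have $D^\infty_{0,1}=Q$, and it becomes CQ $\leadsto$ Q. The two outer terms in part (ii) involve different blocklengths, so that part recovers the regularized quantity and not its value at a given blocklength.

## IV. Framework

We begin with three elementary facts about formula (1). The last two are essentially Lemmas 10 and 11 of Ref. [9]. Proofs are in Appendix A.

**Lemma 7.** *Let $(a,b)\in\Delta$.*

*(i) If $\Psi_{A\to B}$, with environment $E$, acts on part of a state $\rho_{WA}$, then*
$$aS(WA)+bS(B)-S(WE)\le F_{a,b}(\Psi).$$

*(ii) If a channel begins with a projective measurement, then in (1) each $\rho_x$ may be taken to have a definite outcome.*

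*(iii) If $\Phi_i$ is the unital extension of $\Psi_i$, with output $B_i$, then*
$$D_{a,b}\Big(\bigotimes_i\Phi_i\Big)=(1-b)\sum_i\log|B_i|+F_{a,b}\Big(\bigotimes_i\Psi_i\Big).$$

Now take a tensor product of $n$ partial coherent extensions of channels $\Psi_i$, with parameters $(r_i,t_i)$ and splittings $B_i=K_iJ_i$. A system without an index denotes all $n$ factors, as in $Z=Z_1\cdots Z_n$.

The receiver holds $ZK\Omega$. The environment holds $JWE$ and a copy of $\Omega$. The entropy of $\Omega$ enters (1) with total coefficient $(1-b)+b-1=0$, so we may condition all output and environment entropies on $\Omega$.

The difficulty is that the sender can entangle $Z$ with $A$, and can do so across all $n$ uses. The next lemma bounds every such input by the ensemble of states left when $Z$ is measured. Given $\rho_{ZWA}$ and $V=\bigotimes_iV_i$, define

$$\langle z|V\rho V^\dagger|z\rangle=p(z|V)\,\rho^{V,z}_{WA}.$$

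Let $\sigma^{V,z}_{WBE}$ be the image of $\rho^{V,z}$ under the Stinespring isometry of $\bigotimes_i\Psi_i$. We write $\bar S$ for an entropy of $\rho^{V,z}$ or $\sigma^{V,z}$, averaged over $V$ and $z$.

**Lemma 8.** *For every input $\rho_{ZWA}$,*

$$S(ZWA)\le\log|Z|+\bar S(WA),\tag{3}$$

$$S(ZK|\Omega)\le\log|Z|+\min\big\{\log|K|,\ \bar S(B)+\log|J|\big\},\tag{4}$$

$$S(JWE|\Omega)\ge\log|J|+\bar S(WE)-\sum_i\log\Big(1+\Big(1+\frac1{t_i}\Big)\frac{|J_i|^2}{r_i}\Big).\tag{5}$$

**Proof.** Applying $V$ preserves entropy, and dephasing $Z$ cannot lower it. This gives (3).

For (4), dephase $Z$ at the output. Given $\Omega$ and $z$, the system $B=KJ$ is then in the state $U_z\sigma_B^{V,z}U_z^\dagger$, where $U_z=\bigotimes_iU_{i,z_i}$. Now use $S(K)\le\log|K|$ and $S(K)\le S(KJ)+\log|J|$.

We prove (5) in three steps. Write $Y=WE$. In the first two steps $V$ is fixed and omitted from the notation.

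*Step 1: an operator bound.* The state of $JY$ is

$$\eta=\sum_zp(z)\eta_z,\qquad\eta_z=\operatorname{Tr}_K\big[U_z\sigma^zU_z^\dagger\big].$$

Fix $z$. Let $\mathbb E_z$ denote expectation over all the $U_{i,y}$ with $y\ne z_i$, holding the $n$ unitaries $U_{i,z_i}$ fixed. The state $\eta_z$ is constant under this expectation.

For any $z'$, let $T=\{i:z'_i=z_i\}$ and $w(z,z')=\prod_{i\in T}|J_i|^2$. Averaging over $U_{i,z_i'}$ replaces $B_i$ by $\tau_{B_i}$ for each $i\notin T$. Hence

$$\mathbb E_z\,\eta_{z'}=\tau_{J_{T^c}}\otimes\xi_{J_TY}$$

for a state $\xi$ with $\xi_Y=\sigma^{z'}_Y$. The Weyl twirl of $\xi$ on $J_T$ equals $\tau_{J_T}\otimes\xi_Y$. It is an average of $w(z,z')$ positive terms, one of which is $\xi$. So $\xi\le w(z,z')\,\tau_{J_T}\otimes\xi_Y$. Summing over $z'$,

$$\mathbb E_z\,\eta\le\tau_J\otimes M_z,\qquad M_z=\sum_{z'}p(z')\,w(z,z')\,\sigma_Y^{z'}.$$

*Step 2: from operators to entropies.* We have $S(\eta)=-\sum_zp(z)\operatorname{Tr}\eta_z\log\eta$. The logarithm is operator concave and operator monotone, so

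$$\begin{aligned}-\mathbb E_z\operatorname{Tr}\eta_z\log\eta&\ge-\operatorname{Tr}\eta_z\log(\tau_J\otimes M_z)\\&=\log|J|-\operatorname{Tr}\sigma_Y^z\log M_z\\&\ge\log|J|+S(\sigma^z_Y)-\log\operatorname{Tr}M_z.\end{aligned}$$

The last line is nonnegativity of relative entropy. Singular operators are handled by adding a small multiple of the identity inside the logarithms and letting it tend to zero.

The resulting bound does not depend on any $U_{i,y}$. Averaging over $z$ and $V$ and using Jensen's inequality gives

$$S(JY|\Omega)\ge\log|J|+\bar S(Y)-\log\mathbb E_V\sum_{z,z'}p(z|V)\,p(z'|V)\,w(z,z').\tag{6}$$

*Step 3: the second moment.* On two copies of $Z_iW_i$, let $\Pi_i=\sum_y|yy\rangle\langle yy|\otimes I$, where the identity acts on the two copies of $W_i$. Put $\widetilde\Pi_i=\mathbb E\,(V_i^\dagger)^{\otimes2}\Pi_iV_i^{\otimes2}$. Since the $V_i$ are independent, the expectation in (6) equals

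$$\operatorname{Tr}\Big[\rho_{ZW}^{\otimes2}\bigotimes_i\big(I+(|J_i|^2-1)\widetilde\Pi_i\big)\Big].$$

By the 2-design property, $\widetilde\Pi_i$ is a scalar on the symmetric subspace and on the antisymmetric subspace. The trace of $\Pi_i$ is $r_it_i^2$, and its trace against the swap is $r_it_i$. The two scalars are therefore

$$\frac{t_i+1}{r_it_i+1}\qquad\text{and}\qquad\frac{t_i-1}{r_it_i-1},$$

the second being absent if $r_it_i=1$. Both are at most $(1+1/t_i)/r_i$. Bounding each tensor factor by its norm proves (5). ∎

For achievability we use inputs of the form $\tau_{ZW}\otimes\rho_A$. Let $\sigma_{BE}$ be the Stinespring image of $\rho_A$. The unitary $V$ has no effect on such an input, and $Z$ is uniformly distributed in the control basis. Together with subadditivity of entropy, this gives

$$\begin{aligned}S(ZWA)&=\log|ZW|+S(A)_\rho,\\S(ZK|\Omega)&=\log|Z|+\mathbb E_U\,S(K)_{U\sigma U^\dagger},\\S(JWE|\Omega)&\le\log|JW|+S(E)_\sigma.\end{aligned}\tag{7}$$

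Here $U$ is a product of independent 2-design unitaries on the $B_i$.

## V. Explicit Construction of the Reductions

### A. From C to Q, and from CE to QE

**Proof of Theorem 4.** Here $K$ is trivial and $|J_i|=d$. Put $F=F_{a,0}(\bigotimes_i\Psi_i)$. By Lemma 7(iii),

$$D_{a,0}\Big(\bigotimes_i\Phi_i\Big)=n\log d+F.$$

Conditioned on $\Omega$, every output entropy in (1) is at most $n\log r$. Equations (3) and (5) and Lemma 7(i) then give

$$\begin{aligned}D_{a,b}\Big(\bigotimes_i\widehat\Psi_i\Big)&\le n\log r+\max_\rho\big[aS(ZWA)-S(JWE|\Omega)\big]\\&\le(1+a)n\log r-n\log d+F+n\log\Big(1+\Big(1+\frac1t\Big)\frac{d^2}r\Big).\end{aligned}$$

This is the upper bound in (2).

For the lower bound, use the ensemble consisting of the single state $\tau_{ZW}\otimes\rho_A$, where $\rho_A$ attains $F$. By (7) its value is at least

$$n\log r+an\log(rt)-n\log(dt)+F.$$

Dropping the nonnegative term $an\log t$ gives the claim. ∎

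### B. Small Holevo information, large quantum capacity

**Proof of Theorem 5.** Fix an integer $t$ with $\log(1+3/t)\le\varepsilon/2$. We need a channel $\Psi$ whose unital extension $\Phi$ has two properties:

- **(A1)** $\chi(\Phi)\le\varepsilon/2$.
- **(A2)** $\frac12\chi(\Phi^{\otimes2})\ge Q_0+2\log t$.

Let $d$ be its output dimension. Property (A2) forces $d\ge t^2$, so the integer $r=\lceil d^2/t\rceil$ satisfies $d^2/t\le r\le2d^2/t$. Let $\mathcal N=\widehat\Psi$ with parameters $(r,t)$.

The upper bound in (2), with $n=1$ and $(a,b)=(0,0)$, gives

$$\chi(\mathcal N)\le\chi(\Phi)+\log(1+3/t)\le\varepsilon.$$

The lower bound, with $n=2$ and $(a,b)=(0,1)$, gives

$$\tfrac12Q^{(1)}(\mathcal N^{\otimes2})\ge\tfrac12\chi(\Phi^{\otimes2})-2\log t\ge Q_0.$$

*Choice of $\Psi$.* Wang [14, Corollary 1.3] proves that for all $\varepsilon',R'>0$ there is a finite-dimensional channel $\Phi$ with $\chi(\Phi)\le\varepsilon'$ and $\frac12\chi(\Phi^{\otimes2})\ge R'$. His channel is a unital extension in the sense of Definition 2 [14, Eqs. (2.12)–(2.14)]. It therefore supplies (A1) and (A2). ∎

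### C. From CQ to Q, and from CQE to QE

The coherent extension removes all dependence on $S(B)$. To reproduce a weight $b>0$ we must retain the fraction $b$ of that entropy. We do this with a switch channel. The sender chooses how many output qubits are discarded, and is compensated with a larger register $Z$.

**Lemma 9.** *Let $(a,b)\in\Delta$, let $\ell,m$ be positive integers, and put $L=m\ell$ and $\mu=\log(34L)$. Suppose $m\ge4\mu$. There is an $m$-copy wrapper such that, for all channels $\Psi_1,\dots,\Psi_n$ with $\ell$-qubit outputs and unital extensions $\Phi_i$,*

$$mD_{a,b}\Big(\bigotimes_i\Phi_i\Big)-n\delta\ \le\ D_{a,1-a}\Big(\bigotimes_i\Psi_i^\sharp\Big)-n\kappa\ \le\ D_{a,b}\Big(\bigotimes_i\Phi_i^{\otimes m}\Big)+n\delta,$$

*where $\kappa=2(a+b)L$ and $\delta=14\ell\sqrt{m\mu}$.*

**Proof.** We need integers $q_0,\dots,q_L$ with the following properties:

- **(B1)** $q_k\ge2k$.
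- **(B2)** $\kappa\le(1+a)q_k-2(1-b)k\le\kappa+2$.

*Construction of the wrapper.* Take

$$q_k=\Big\lceil\frac{2(a+b)L+2(1-b)k}{1+a}\Big\rceil.$$

Property (B2) is immediate, and (B1) holds because $k\le L$.

Branch $k$ is the partial coherent extension of $\Psi^{\otimes m}$ with $(r,t)=(2^{q_k},1)$, where $J$ consists of $k$ of the $L$ output qubits. The channel $\Psi^\sharp$ is the direct sum of these $L+1$ branches. It measures $k$, applies branch $k$, and reports $k$ to the receiver.

For a choice of branches $(k_1,\dots,k_n)$, write $k=\sum_ik_i$ and $q=\sum_iq_{k_i}$. Then

$$\log|Z|=q,\qquad\log|J|=k,\qquad\log|K|=nL-k.$$

*Upper bound.* By Lemma 7(ii), each member of the ensemble has definite branches. Apart from the contribution of $\Omega$, which cancels, the entropy of the average output is at most $n\log(L+1)$ plus the mean of $q+nL-k$. Hence $D_{a,1-a}(\bigotimes_i\Psi_i^\sharp)$ is at most $n\log(L+1)$ plus the maximum, over branches and inputs, of

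$$a(q+nL-k)+aS(ZA)+(1-a)S(ZK|\Omega)-S(JE|\Omega).\tag{8}$$

Split the coefficient $1-a$ as $(1-a-b)+b$. Apply the first bound in (4) to the first part and the second bound to the second part. By (B1), the error term in (5) is at most $n\log3$. Using (3) as well, we find that (8) is at most

$$(1+a)q-2(1-b)k+(1-b)nL+\big[a\bar S(A)+b\bar S(B)-\bar S(E)\big]+n\log3.$$

By (B2) and Lemma 7(iii), this is at most

$$n(\kappa+2+\log3)+D_{a,b}\Big(\bigotimes_i\Phi_i^{\otimes m}\Big).$$

The total error per use is $\log(12(L+1))\le\mu\le\delta$.

*Lower bound.* Let $\rho$ attain $F_{a,b}(\bigotimes_i\Psi_i)$. Let $s_A,s_B,s_E$ be its input, output and environment entropies. Let $s_i$ be the entropy of its $i$th output conditioned on the preceding $i-1$ outputs. Then $|s_i|\le\ell$ and $\sum_is_i=s_B$. These are the corner rates familiar from multiparty state merging [19].

Use the input $\tau_Z\otimes\rho^{\otimes m}$, sending all $m$ copies of the $i$th system into $\Psi_i^\sharp$. Choose the branches

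$$k_i=\min\Big\{L,\ \Big\lceil\frac{L-ms_i+\gamma}2\Big\rceil\Big\},\qquad\gamma=13\ell\sqrt{m\mu}.\tag{9}$$

Then $nL-2k\ge ms_B-n(\gamma+2)$. A decoupling estimate, proved in Appendix B, shows that for these branches

$$\mathbb E_U\,S(K)\ge nL-k-3n.\tag{10}$$

By (7) and (10), the value of this single-state ensemble in (1) is at least

$$\begin{aligned}&(q+nL-k-3n)+a(q+ms_A)-(k+ms_E)\\&\quad=\big[(1+a)q-2(1-b)k\big]+(1-b)nL+b(nL-2k)+m(as_A-s_E)-3n\\&\quad\ge n\kappa+m\big[(1-b)n\ell+as_A+bs_B-s_E\big]-n(\gamma+5).\end{aligned}$$

The last bracket equals $D_{a,b}(\bigotimes_i\Phi_i)$ by Lemma 7(iii). Finally $\gamma+5\le\delta$, because $\sqrt{m\mu}\ge2\mu\ge10$. ∎

### D. Arbitrary channels

It remains to remove the restriction to unital extensions. The next lemma, proved in Appendix C, says that $m$ copies of any channel behave like a unital extension up to an error logarithmic in $m$.

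**Lemma 10.** *For all $d\ge2$ and $m\ge1$ there is a channel $\mathcal P$ from $(\mathbb C^d)^{\otimes m}$ to $\ell$ qubits, where $1\le\ell\le m\log d+d^2\log(m+1)+2$, with the following property. Let $\mathcal N_1,\dots,\mathcal N_n$ have output dimension $d$, and let $\Phi_i$ be the unital extension of $\Psi_i=\mathcal P\circ\mathcal N_i^{\otimes m}$. Then for all $(a,b)\in\Delta$,*

$$\Big|D_{a,b}\Big(\bigotimes_i\Phi_i\Big)-D_{a,b}\Big(\bigotimes_i\mathcal N_i^{\otimes m}\Big)\Big|\le n\big(2d^2\log(m+1)+2\big).$$

**Proof of Theorem 6.** For part (i), let $\mathcal N^\sharp$ be the coherent extension of $\mathcal P\circ\mathcal N^{\otimes m}$ with $(r,t)=(4^\ell,1)$. Theorem 4 and Lemma 10 give the claim with $\kappa=2\ell$.

For part (ii), apply Lemma 10 with $j$ copies, and then Lemma 9 with $j$ copies. This is a wrapper with $m=j^2$. For fixed $d$ we have $\ell=O(j)$, so the hypothesis of Lemma 9 holds for large $j$. Put $\delta'=2d^2\log(j+1)+2$. Lemma 10 and superadditivity give

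$$D_{a,b}\Big(\bigotimes_i\Phi_i\Big)\ge jD_{a,b}\Big(\bigotimes_i\mathcal N_i\Big)-n\delta'.$$

Lemma 10 applied to $nj$ factors gives

$$D_{a,b}\Big(\bigotimes_i\Phi_i^{\otimes j}\Big)\le D_{a,b}\Big(\bigotimes_i\mathcal N_i^{\otimes m}\Big)+nj\delta'.$$

Inserting these in Lemma 9 proves the required inequalities with total error $n(j\delta'+\delta)$. Since $(j\delta'+\delta)/m=O(\sqrt{(\log j)/j})$, this error is at most $\varepsilon mn$ for large $j$. ∎

## VI. Conclusion

Ref. [9] showed that superadditivity can occur in one part of a channel's trade-off region while being absent from others. We have shown that it can be carried from one part to another by changing the channel. Up to explicit errors and offsets, the classical capacity and the CQ trade-off reduce to the quantum capacity, and the triple trade-off reduces to the QE trade-off. The same construction shows that the quantum capacity can be arbitrarily large when the Holevo information is arbitrarily small.

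Our reductions raise the weight $b$ and leave $a$ fixed. We do not know whether a comparable explicit construction reduces the QE trade-off to the quantum capacity, or the quantum capacity to the classical capacity. We also do not know whether Theorem 6(ii) can be made to preserve the blocklength, as Theorem 4 does.

## Appendix A: Proof of Lemma 7

For a possibly mixed state $\varphi_{RA}$, apply the channel to $A$ and define

$$\tilde f(\varphi)=aS(R)+bS(B)-S(RB)=-aS(B|R)-bS(R|B)-(1-a-b)S(RB).$$

Entropy and conditional entropy are concave, so $\tilde f$ is convex. On a pure state it equals $f_{a,b}$ evaluated at $\varphi_A$. Hence $\tilde f\le F_{a,b}$ on all states.

For (i), purify $\rho_{WA}$ with a system $R$. Then $S(WA)=S(R)$ and $S(WE)=S(RB)$, so the left side equals $\tilde f(\rho_{RA})$.

For (ii), purify $\rho_x$ and perform the measurement on the input. This gives a mixture of pure states with definite outcomes and does not change the output on $RB$. Replace $\rho_x$ by the input marginals of these states. The first term of (1) is unchanged, and by convexity the second does not decrease.

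For (iii), use (ii) to fix the Weyl labels in each $\rho_x$. Conjugating $B$ by a unitary does not change $\tilde f$, so the second term of (1) is at most $F_{a,b}(\bigotimes_i\Psi_i)$. The first is at most $(1-b)\sum_i\log|B_i|$. An optimal input with uniformly random labels attains both bounds. ∎

## Appendix B: Proof of Eq. (10)

We use three published results. Below, $H^\theta_{\min}$ is the smooth conditional min-entropy.

*Equipartition* [20, Theorem 9]. For a state $\xi_{BY}$, $0<\theta<1$ and $m\ge\frac85\log(2/\theta^2)$,

$$H^\theta_{\min}(B^m|Y^m)_{\xi^{\otimes m}}\ge mS(B|Y)_\xi-4\log\big(2\sqrt{|B|}+1\big)\sqrt{m\log(2/\theta^2)}.$$

*Decoupling* [21, Theorem 3.1], which holds for 2-designs [22]. For $B=KJ$ and a random unitary $U$ on $B$,

$$\mathbb E_U\big\|\operatorname{Tr}_J[U\xi_{BY}U^\dagger]-\tau_K\otimes\xi_Y\big\|_1\le2^{-\frac12\left(H_{\min}^\theta(B|Y)_\xi+\log|J|-\log|K|\right)}+12\theta.$$

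*Continuity* [23, Lemma 2]. For two states $\xi,\xi'$ on $KY$,

$$|S(K|Y)_\xi-S(K|Y)_{\xi'}|\le\|\xi-\xi'\|_1\log|K|+2.$$

In the setting of Lemma 9, let $B_i=K_iJ_i$ be the $L$-qubit output of $\Psi_i^{\otimes m}$, and let $Y_i=B_1\cdots B_{i-1}$. The chain rule and strong subadditivity give $S(K)\ge\sum_iS(K_i|Y_i)$. It therefore suffices to show that

$$\mathbb E_U\,S(K_i|Y_i)\ge L-k_i-3.$$

If $k_i=L$, then $K_i$ is trivial and there is nothing to prove. Otherwise (9) gives $2k_i-L\ge\gamma-ms_i$.

Take $\theta=1/(24L)$, so that $\log(2/\theta^2)\le2\mu$. Before the unitaries act, $B_iY_i$ is in an $m$-fold tensor power state, and the unitaries on $Y_i$ do not affect the conditional entropy. Since $m\ge4\mu$ and $\log(2^{1+\ell/2}+1)\le2\ell$, equipartition gives

$$H^\theta_{\min}(B_i|Y_i)\ge ms_i-12\ell\sqrt{m\mu}.$$

It follows that

$$H^\theta_{\min}(B_i|Y_i)+2k_i-L\ge\ell\sqrt{m\mu}\ge2\mu.$$

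The decoupling bound is thus at most $\frac1{34L}+\frac1{2L}\le\frac1L$. The decoupled state has conditional entropy $L-k_i$, and by continuity the expected loss is at most $L\cdot\frac1L+2=3$. ∎

## Appendix C: Proof of Lemma 10

The idea is that permuting the $m$ inputs already randomizes almost all of the output, as the Weyl operators do in a unital extension. The comparison state $\omega$ below is a variant of Hayashi's universal state [24]. A related simplification of the average output entropy in the regularized Holevo information appears in Ref. [25].

*Construction of $\mathcal P$.* Decompose

$$(\mathbb C^d)^{\otimes m}=\bigoplus_\lambda\mathcal S_\lambda\otimes\mathcal U_\lambda,$$

where the $\mathcal S_\lambda$ are inequivalent irreducible representations of the symmetric group and the $\mathcal U_\lambda$ are the multiplicity spaces. Let $P_\lambda$ be the projectors onto the summands. Put $d_\lambda=\dim\mathcal S_\lambda$ and $g=\sum_\lambda\dim\mathcal U_\lambda$. There are at most $g$ summands, and

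$$g\le\sum_\lambda(\dim\mathcal U_\lambda)^2=\binom{m+d^2-1}{m}\le(m+1)^{d^2}.$$

Let $\nu_\lambda=\lceil d^m/d_\lambda\rceil$, so that $d^m\le d_\lambda\nu_\lambda\le2d^m$. Define

$$\mathcal P(\xi)=\bigoplus_\lambda P_\lambda\xi P_\lambda\otimes\frac{I_{\nu_\lambda}}{\nu_\lambda}.$$

Its output dimension is at most $2gd^m$. We embed the output in $\ell=\lceil\log(2gd^m)\rceil$ qubits.

Let $\mathcal M=\bigotimes_i\mathcal N_i^{\otimes m}$. For an input $\rho$, measure the labels $\lambda_1,\dots,\lambda_n$ on the $n$ blocks of $\mathcal M(\rho)$, and put

$$h(\rho)=\mathbb E\sum_i\log d_{\lambda_i},\qquad v(\rho)=\mathbb E\sum_i\log\nu_{\lambda_i}.$$

We compare both quantities in the lemma with

$$H=\max_\rho\big[(1-b)h(\rho)+f_{a,b}(\mathcal M,\rho)\big].$$

*The original channels.* The operator $\omega=\sum_\lambda P_\lambda/(gd_\lambda)$ is a state, so

$$S(\mathcal M(\rho))\le-\operatorname{Tr}\mathcal M(\rho)\log\omega^{\otimes n}=h(\rho)+n\log g.$$

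Since $h$ is linear, this gives $D_{a,b}(\mathcal M)\le H+n\log g$.

Conversely, form an ensemble from $\rho$ by permuting the $m$ inputs of each block, independently and uniformly. Every member has the same value of $f_{a,b}$. By Schur's lemma, given the labels, the average output is maximally mixed on $\bigotimes_i\mathcal S_{\lambda_i}$ and uncorrelated with the multiplicity spaces. Its entropy is thus at least $h(\rho)$. Hence

$$0\le D_{a,b}(\mathcal M)-H\le n\log g.\tag{11}$$

*The processed channels.* Consider the effect of $\mathcal P^{\otimes n}$ on the entropies.

The pinching is a mixture of at most $g^n$ unitary conjugations, so it raises the output entropy by an amount in $[0,n\log g]$. It also gives the environment a classical copy of the labels, which raises the environment entropy by an amount in the same interval. The appended mixed states, which the environment purifies, add exactly $v(\rho)$ to both entropies. Therefore

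$$-n\log g\ \le\ f_{a,b}\Big(\bigotimes_i\Psi_i,\rho\Big)-f_{a,b}(\mathcal M,\rho)+(1-b)v(\rho)\ \le\ bn\log g.$$

The choices of $\nu_\lambda$ and $\ell$ give

$$0\le n\ell-v(\rho)-h(\rho)\le n(\log g+2).$$

Add $1-b$ times the second display to the first, and maximize over $\rho$. By Lemma 7(iii),

$$-n\log g\le D_{a,b}\Big(\bigotimes_i\Phi_i\Big)-H\le n(\log g+2).$$

Together with (11) and the bound on $g$, this proves the lemma. ∎

## References

[1] C. E. Shannon, "A mathematical theory of communication," *Bell Syst. Tech. J.* 27, 379 (1948).

[2] A. S. Holevo, "The capacity of the quantum channel with general signal states," *IEEE Trans. Inf. Theory* 44, 269 (1998).

[3] B. Schumacher and M. D. Westmoreland, "Sending classical information via noisy quantum channels," *Phys. Rev. A* 56, 131 (1997).

[4] I. Devetak, "The private classical capacity and quantum capacity of a quantum channel," *IEEE Trans. Inf. Theory* 51, 44 (2005).

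[5] M. B. Hastings, "Superadditivity of communication capacity using entangled inputs," *Nat. Phys.* 5, 255 (2009).

[6] D. P. DiVincenzo, P. W. Shor and J. A. Smolin, "Quantum-channel capacity of very noisy channels," *Phys. Rev. A* 57, 830 (1998).

[7] M.-H. Hsieh and M. M. Wilde, "Trading classical communication, quantum communication, and entanglement in quantum Shannon theory," *IEEE Trans. Inf. Theory* 56, 4705 (2010).

[8] M. M. Wilde and M.-H. Hsieh, "The quantum dynamic capacity formula of a quantum channel," *Quantum Inf. Process.* 11, 1431 (2012).

[9] E. Y. Zhu, Q. Zhuang, M.-H. Hsieh and P. W. Shor, "Superadditivity in trade-off capacities of quantum channels," arXiv:1708.04314 (2017).

[10] E. Y. Zhu, Q. Zhuang and P. W. Shor, "Superadditivity of the classical capacity with limited entanglement assistance," *Phys. Rev. Lett.* 119, 040503 (2017).

[11] P. W. Shor, "Equivalence of additivity questions in quantum information theory," *Commun. Math. Phys.* 246, 453 (2004).

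[12] G. Smith and J. A. Smolin, "Extensive nonadditivity of privacy," *Phys. Rev. Lett.* 103, 120503 (2009).

[13] K. Li, A. Winter, X. Zou and G. Guo, "Private capacity of quantum channels is not additive," *Phys. Rev. Lett.* 103, 120501 (2009).

[14] J. Wang, "Unbounded Holevo additivity gaps in finite dimensions," arXiv:2609.18222 (2026).

[15] C. H. Bennett, I. Devetak, P. W. Shor and J. A. Smolin, "Inequalities and separations among assisted capacities of quantum channels," *Phys. Rev. Lett.* 96, 150502 (2006).

[16] A. Anshu, V. K. Devabathini and R. Jain, "Quantum communication using coherent rejection sampling," *Phys. Rev. Lett.* 119, 120506 (2017).

[17] A. W. Harrow, "Coherent communication of classical messages," *Phys. Rev. Lett.* 92, 097902 (2004).

[18] "The uncomputability of quantum capacity," arXiv:2612.19998 (2026).

[19] M. Horodecki, J. Oppenheim and A. Winter, "Quantum state merging and negative information," *Commun. Math. Phys.* 269, 107 (2007).

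[20] M. Tomamichel, R. Colbeck and R. Renner, "A fully quantum asymptotic equipartition property," *IEEE Trans. Inf. Theory* 55, 5840 (2009).

[21] F. Dupuis, M. Berta, J. Wullschleger and R. Renner, "One-shot decoupling," *Commun. Math. Phys.* 328, 251 (2014).

[22] O. Szehr, F. Dupuis, M. Tomamichel and R. Renner, "Decoupling with unitary approximate two-designs," *New J. Phys.* 15, 053022 (2013).

[23] A. Winter, "Tight uniform continuity bounds for quantum entropies," *Commun. Math. Phys.* 347, 291 (2016).

[24] M. Hayashi, "Universal coding for classical-quantum channel," *Commun. Math. Phys.* 289, 1087 (2009).

[25] "A marginal bound on entanglement cost and classical capacity," arXiv:2612.24962 (2026).
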